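# Uncrossing cumulative incidence functions: local power of area between curves statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area between two estimated cumulative incidence functions is recommended as a test statistic when the curves may cross. We ask whether the resulting test is most sensitive to crossing curves. We consider contiguous alternatives under independent right censoring. The null model is subject to a monotonicity condition, which holds whenever the groups share either the censoring distribution or the incidence of the competing event. To each crossing alternative we assign a strictly ordered one at the same information distance from the null hypothesis. Against it, the area test has strictly larger limiting power at every significance level, and so has every other test based on a monotone norm. Hence the most favourable alternatives of these tests never cross, whatever the signal strength. The proof shows that the signs of the limiting Aalen–Johansen process, given its absolute value, form a ferromagnetic Ising model.

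## 1 Introduction

Treatments with an early benefit and a late harm produce cumulative incidence functions (CIFs) that cross. The tests of Gray (1988) and Pepe (1991) can miss such effects, because differences of opposite sign cancel. This led Lyu et al. (2020) to use the area between the curves (ABC). Mack et al. (2026) derived the correct null limit of this statistic and a consistent wild bootstrap test. In their simulations it often outperformed the Kolmogorov–Smirnov and Cramér–von Mises tests (Lin, 1997; Dobler et al., 2017) for crossing CIFs.

Consistency does not say which alternatives a test detects best. Every omnibus test has appreciable power in only finitely many orthogonal directions (Janssen, 2000). It is therefore natural to ask whether the ABC test spends its power on crossing curves.

For quadratic statistics, the preferred directions can be read from an eigenfunction expansion (Neuhaus, 1976). For other norms, the available results mainly concern limiting regimes. Milbrodt and Strasser (1990) and Janssen (1995) decompose the curvature of the power function at the null hypothesis, and the components generally have to be computed numerically. Nikitin (1995) finds optimal directions in the Bahadur sense, where the level tends to zero. We know of no result on the shape of the best alternatives of an $L^1$ or supremum test at a fixed level and a fixed signal strength, even for uncensored data.

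We obtain such a result under right censoring and a monotonicity condition (C). Reflecting a crossing alternative in a suitable majorant keeps its information distance from the null hypothesis, removes all crossings, and strictly increases the local power. One reflection works for all levels and all monotone norms. We also identify the alternatives that cannot be improved in this way, and we show that simply taking the absolute value of the difference of the CIFs does not work.

Several ingredients are classical. Gaussian vectors whose precision matrix is an M-matrix were studied by Karlin and Rinott (1981). The Ising structure of their signs is familiar from the Gaussian free field (Lupu and Werner, 2016). The decomposition we use is that of Moreau (1962), and for Brownian trends it yields the least concave majorant, which Bischoff and Hashorva (2005) used for boundary crossing probabilities. To our knowledge, the M-matrix property of the Aalen–Johansen limit and the power comparison are new.

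Section 2 sets up the model and the local alternatives. Section 3 describes the signs of the limit process, and Section 4 contains the power comparisons. Examples and a discussion follow in Sections 5 and 6. The proofs are collected in the Appendix.

## 2 Model and Notation

We observe two independent i.i.d. samples of sizes $n_1,n_2$, where $n=n_1+n_2$ and $n_j/n\to\kappa_j\in(0,1)$. In group $j$, the event of interest and the competing event have cause-specific hazards $\alpha_1^{(j)}$ and $\alpha_2^{(j)}$. Right censoring is independent of the event time and type and has hazard $\lambda^{(j)}$. All hazards are bounded on the time interval $[0,\tau]$, and there is no truncation.

Write $F_k^{(j)}$ for the CIFs, $K^{(j)}$ for the overall survival function and $G^{(j)}$ for the censoring survival function. Put $S_2^{(j)}=1-F_2^{(j)}$ and $y^{(j)}=K^{(j)}G^{(j)}$. Throughout we fix a model satisfying
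$$H_0:\quad F_1^{(1)}=F_1^{(2)}=:F\quad\text{on }[0,\tau],$$
with $F$ strictly increasing. Note that $S_2^{(j)}=F+K^{(j)}>F(\tau)$ on $[0,\tau]$.

Let $D_n=\sqrt n(\hat F_1^{(1)}-\hat F_1^{(2)})$ be the scaled difference of the Aalen–Johansen estimators. For $u\le t$ put
$$a_{1,t}^{(j)}(u)=S_2^{(j)}(u)-F(t),\qquad a_{2,t}^{(j)}(u)=F(u)-F(t),$$
and let both vanish for $u>t$. Under $H_0$, $D_n$ converges weakly to a continuous centred Gaussian process $\mathbb U$ with covariance
$$\Gamma(s,t)=\sum_{j,k}\frac1{\kappa_j}\int_0^\tau\frac{a_{k,s}^{(j)}a_{k,t}^{(j)}}{y^{(j)}}\,\alpha_k^{(j)}\,du\tag{1}$$
(Mack et al., 2026, Theorems 1 and 2). Clearly $\Gamma(s,t)>0$ for $s,t>0$.

A *monotone norm* is a measurable seminorm $\Psi$ on $D[0,\tau]$ that is a norm on $C[0,\tau]$ and satisfies $\Psi(f)\le\Psi(g)$ whenever $|f|\le|g|$. It is Lipschitz for the supremum norm. The ABC statistic corresponds to $\Psi(f)=\int_0^\tau|f|\,dt$. The Kolmogorov–Smirnov and Cramér–von Mises statistics, and their versions with bounded positive weights, are further examples.

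The associated test rejects if $\Psi(D_n)>\hat q_n$, where $\hat q_n\to q>0$ in probability under $H_0$. Its asymptotic level is $\alpha=P(\Psi(\mathbb U)>q)$. This covers the wild bootstrap tests cited above.

To define local alternatives, let $\gamma=(\gamma_k^{(j)})$ be four functions with
$$\|\gamma\|^2=\sum_{j,k}\kappa_j\int_0^\tau(\gamma_k^{(j)})^2y^{(j)}\alpha_k^{(j)}\,du<\infty .$$
Let $P_{n,\gamma}$ be the model with unchanged censoring and with hazards
$$\alpha_k^{(j)}\big(1+n^{-1/2}\gamma_k^{(j)}\mathbb 1\{|\gamma_k^{(j)}|\le n^{1/4}\}\big).$$
Put
$$h_\gamma(t)=\sum_{j,k}(-1)^{j+1}\int_0^\tau a_{k,t}^{(j)}\gamma_k^{(j)}\alpha_k^{(j)}\,du .$$

**Theorem 1.** *Under $P_{n,\gamma}$, the scaled difference $\sqrt n(F_1^{(1)}-F_1^{(2)})$ of the true CIFs tends uniformly to $h=h_\gamma$, and the power of the test tends to*
$$\beta_{\Psi,q}(h)=P(\Psi(\mathbb U+h)>q).$$
*The functions $h_\gamma$ form the reproducing kernel Hilbert space $\mathcal H$ of $\Gamma$, and its norm is $\|h\|=\min\{\|\gamma\|:h_\gamma=h\}$.*

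Thus $\|h_\gamma\|$ is the distance, in the Fisher information metric, from $\gamma$ to the local null hypothesis $\{\gamma':h_{\gamma'}=0\}$. In the limit experiment, the best level $\alpha$ test against $\gamma$ has power $\Phi(\|h_\gamma\|-z_{1-\alpha})$. Alternatives of equal norm are therefore equally hard for a statistician who knows their direction.

We call $h$ *crossing* if it takes both signs, and *strictly ordered* if it has no zero in $(0,\tau]$.

## 3 Sign Structure of the Limit Process

Our comparisons rest on the following property.

> **(S)** For all distinct $s_1,\dots,s_m\in(0,\tau]$, the inverse $J$ of the matrix $(\Gamma(s_i,s_l))$ has nonpositive off-diagonal entries.

Given $|\mathbb U(s_i)|=r_i$, the signs $\sigma_i$ of $\mathbb U(s_i)$ have probabilities proportional to
$$\exp\Big(-\sum_{i<l}J_{il}\,r_ir_l\,\sigma_i\sigma_l\Big).\tag{2}$$
So (S) says that they form a ferromagnetic Ising model without external field.

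Property (S) is well known for positively correlated Gauss–Markov processes. With competing risks and censoring, however, $\mathbb U$ is in general not Markov. Let $\omega_j=\lambda^{(j)}/(\kappa_jy^{(j)})$ and $\omega=\omega_1+\omega_2$, and consider the following condition.

> **(C)** The average $(\omega_1F_2^{(1)}+\omega_2F_2^{(2)})/\omega$ is nondecreasing on $\{\omega>0\}$.

**Theorem 2.** *Condition (C) implies (S). It holds in each of the following cases:*

*(a) the censoring distributions agree on $[0,\tau]$, while the competing hazards are arbitrary;*

*(b) the competing CIFs agree on $[0,\tau]$, while the censoring distributions are arbitrary.*

Under a common censoring distribution, the theorem therefore covers every null model of Section 2. If censoring and competing CIFs both differ, (S) can fail; see Section 5.

## 4 Uncrossing and Local Power

For a finite nonnegative measure $\nu$ on $[0,\tau]$, write $\Gamma\nu=\int\Gamma(\cdot,s)\,\nu(ds)$. The Neyman–Pearson statistic against $\Gamma\nu$ is $\int\mathbb U\,d\nu$, a Pepe statistic with nonnegative weights. Let $\mathcal P$ be the closure of these alternatives in $\mathcal H$. It is a convex cone.

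For $h\in\mathcal H$, let $p$ be the metric projection of $h$ onto $\mathcal P$. We define the *uncrossing* of $h$ as
$$h^\sharp=2p-h .$$
It depends on neither the norm $\Psi$ nor the level. Our main result is the following.

**Theorem 3.** *Suppose (S) holds, for example because (C) holds. Let $h\in\mathcal H$.*

*(a) We have $\|h^\sharp\|=\|h\|$ and $h^\sharp\ge|h|$. For every monotone norm $\Psi$ and every $q>0$,*
$$\beta_{\Psi,q}(h^\sharp)\ge\beta_{\Psi,q}(h).\tag{3}$$

*(b) Unless $h\in\mathcal P$ or $h\le0$, the function $h^\sharp$ is strictly ordered and (3) is strict for every $\Psi$ and $q$. This applies in particular to every crossing $h$.*

*Conversely, if (S) fails, then (3) fails for some $h$, $\Psi$ and $q$.*

The theorem locates the most favourable alternatives of each test. It also identifies exactly those that cannot be improved for all tests at once.

**Corollary 4.** *Suppose (S) holds.*

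*(a) For all $\Psi$, $q$ and $r>0$, the function $\beta_{\Psi,q}$ attains its maximum over $\{\|h\|\le r\}$. Every maximiser has norm $r$, lies in $\mathcal P\cup(-\mathcal P)$, and is strictly ordered.*

*(b) Say that $k$ dominates $h$ if $\|k\|\le\|h\|$ and $\beta_{\Psi,q}(k)\ge\beta_{\Psi,q}(h)$ for all $\Psi$ and $q$. Every $h\in\mathcal H$ is dominated by an element of $\mathcal P$, and $p\in\mathcal P$ is dominated only by $\pm p$.*

A more obvious way to remove crossings is to replace $h$ by $|h|$. This keeps the gap between the CIFs at every time, but it does not give a power gain at all levels.

**Theorem 5.** *Suppose (S) holds, and let $h\in\mathcal H$.*

*(a) The variable $\int_0^\tau|\mathbb U+h|\,dt$ is smaller in convex order than $\int_0^\tau\big|\mathbb U+|h|\big|\,dt$. If $h$ is crossing, the ABC test has strictly larger power against $h$ than against $|h|$ at some levels, and strictly smaller power at others.*

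*(b) At every level, the Kolmogorov–Smirnov test has at least as much power against $h$ as against $|h|$.*

For a given gap, crossing thus never hurts the Kolmogorov–Smirnov test. It leaves the mean of the limiting ABC statistic unchanged and reduces its spread.

## 5 Examples

**No censoring.** Here $\Gamma(s,t)=F(s)(1-F(t))/(\kappa_1\kappa_2)$ for $s\le t$. Write $h=f\circ F$ and extend $f$ linearly from $F(\tau)$ to $f(1)=0$. Then $\|h\|^2=\kappa_1\kappa_2\int_0^1(f')^2$. The cone $\mathcal P$ corresponds to concave $f$, and $p$ to the least concave majorant of $f$. By Corollary 4, the best alternatives of all our tests are concave or convex functions of $F$.

As a concrete case, let $F(t)=t$ and $\tau=1/2$. Let $h$ be piecewise linear with values $0,1,-1$ at $0,\frac14,\frac12$. Then $p$ has the values $0,1,\frac23$, and $h^\sharp$ has the values $0,1,\frac73$. Both alternatives have squared norm $22\kappa_1\kappa_2$, but their areas are $1/4$ and $13/24$.

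By the triangle inequality, the multiple of $h$ at which the ABC test reaches a fixed power is asymptotic to $q/\int|h|$ as $\alpha\to0$. Sample sizes are proportional to the square of this multiple. In this limit, the crossing alternative needs $(13/6)^2\approx4.7$ times as many observations as its uncrossing.

**The designs of Mack et al. (2026).** Their second null model falls under Theorem 2(b). In the first,
$$F_2^{(1)}(t)=(1-e^{-t})^2/2\ \le\ (1-e^{-2t})/2=F_2^{(2)}(t).$$
Censoring, if present, is exponential with rate $\lambda\le1$ in group 1 and uniform on $[0,b]$, $b>\tau$, in group 2. Hence $\omega_2/\omega_1$ is proportional to $e^{(1-\lambda)t}(b-t)^{-2}$, which increases. The average in (C) shifts its weight towards the larger CIF, so (C) holds in all their null settings.

**Failure of (S).** By (4) below, $\Gamma(s,t)=b(s)(\zeta(s)-F(t))$ for $0<s\le t$, with $b(s)>0$. Here $\zeta(s)$ is the average of $1$ and the values $S_2^{(j)}(u)$, $u\le s$, with weights $F(s)/(\kappa_1\kappa_2)$ and $(F(s)-F(u))\omega_j(u)\,du$. For $s_1<s_2<s_3$, the cofactor formula shows that $J_{13}$ has the sign of $\zeta(s_2)-\zeta(s_1)$.

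Give group 1 positive competing and censoring hazards, so that $\zeta(s_1)<1$. Give group 2 no competing events and the censoring hazard $L\,\mathbb 1_{[s_1,s_2]}$. As $L\to\infty$, $\zeta(s_1)$ stays fixed and $\zeta(s_2)\to1$. So (S) fails for large $L$.

## 6 Conclusion and Discussion

Taking absolute values prevents cancellation and makes the ABC test consistent against crossing CIFs. Under (C), it does not direct the local power towards them. The test does best against ordered alternatives for which a Pepe test with nonnegative weights, or a limit of such tests, is optimal.

No choice of fixed weights or of another monotone norm changes this. A test that is to prefer crossing curves has to use more than $|D_n|$ through a monotone norm, for instance the signs of $D_n$.

These conclusions are compatible with the simulations of Mack et al. (2026). Those compare different tests at one alternative, whereas we compare different alternatives for one test.

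Our results are asymptotic and do not cover left truncation or tied event times. Property (S) is necessary for the uncrossing inequality (3). We do not know whether the most favourable alternative of the ABC test can cross when (S) fails.

## Appendix A: Proofs

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal H$ and put $\Gamma_s=\Gamma(\cdot,s)$. For $h\in\mathcal H$, let $\hat h$ be the associated Gaussian variable, so that $\widehat{\Gamma\nu}=\int\mathbb U\,d\nu$.

We use three standard facts (Bogachev, 1998). The law of $\mathbb U+h$ has density $\exp(\hat h-\|h\|^2/2)$ with respect to that of $\mathbb U$. The space $\mathcal H$ lies in the support of $\mathbb U$. Closed balls of $\mathcal H$ are compact in $C[0,\tau]$.

The function $q\mapsto P(\Psi(\mathbb U)\le q)$ is positive and log-concave on $(0,\infty)$, hence continuous there. So $\Psi(\mathbb U+h)$ has no positive atom, and $\beta_{\Psi,q}$ is continuous on $\mathcal H$ under uniform convergence.

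For $I=(l,r)\subset(0,1)$, put
$$g_I(x,x')=\frac{(x\wedge x'-l)_+\,(r-x\vee x')_+}{r-l}.$$
This is the reproducing kernel of the subspace $H_0^1(I)$ of $H^1_0(0,1)$, with inner product $\int f'k'$.

**Lemma A.1.** *Let $c_0=1/\kappa_1+1/\kappa_2$. For $s\le t$, $x=F(s)$ and $x'=F(t)$,*
$$\Gamma(s,t)=c_0\,x(1-x')+\sum_j\int_0^s(x-F(u))\,(S_2^{(j)}(u)-x')\,\omega_j(u)\,du.\tag{4}$$
*Moreover, $\mathcal H=\{f\circ F:f\in H_0^1(0,1)\}$. The functions vanishing near $0$ are dense in $\mathcal H$, and the matrices in (S) are nonsingular.*

*Proof.* Omit the group index and put $v(u)=(x-F(u))(S_2(u)-x')/K(u)$. Using $F'=K\alpha_1$, $S_2'=-K\alpha_2$ and $K=S_2-F$, we obtain for almost all $u\le s$
$$-v'=(a_{1,s}a_{1,t}\alpha_1+a_{2,s}a_{2,t}\alpha_2)/K .$$
The contribution of the group to (1) is therefore $-\kappa^{-1}\int_0^sv'/G\,du$. We have $v(0)=x(1-x')$, $v(s)=0$ and $(1/G)'=\lambda/G$. Integration by parts gives (4).

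The $j$th integral in (4) equals $\int_0^\tau g_{(F(u),S_2^{(j)}(u))}(x,x')K^{(j)}(u)\,\omega_j(u)\,du$. Each of the kernels $g_I$ and $g_{(0,1)}-g_I$ is positive semidefinite. In that ordering, $\Gamma$ thus lies between two positive multiples of $g_{(0,1)}(F(s),F(t))$.

By the inclusion theorem of Aronszajn (1950), the two kernels generate the same space with equivalent norms. The remaining claims follow, since $F$ is strictly increasing and $C_c^\infty(0,1)$ is dense in $H^1_0(0,1)$. ∎

The next lemma uses a telescoping of nested projections, in the spirit of the filtered matrices of Dellacherie et al. (2014).

**Lemma A.2.** *Let $(0,1)=I_0\supset I_1\supset\dots\supset I_m$ be intervals, and let $b_0>0$ and $b_1,\dots,b_m\ge0$. On every finite subset of $(0,1)$, the matrix of $\sum_ib_ig_{I_i}$ has an inverse with nonpositive off-diagonal entries.*

*Proof.* Deleting a point $k$ changes the inverse $J$ to $J_{il}-J_{ik}J_{kl}/J_{kk}$, which preserves the property. We may therefore assume that the set $V$ contains all interval endpoints that lie in $(0,1)$.

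Identify $\mathbb R^V$ with the piecewise linear functions in $H_0^1(0,1)$ with knots in $V$. Write $\mathcal E(f)=\int(f')^2=f^\top Lf$. Let $P_i$ be the $\mathcal E$-orthogonal projection onto the functions vanishing outside $I_i$, and put $P_{m+1}=0$. By the reproducing property, the matrix of $g_{I_i}$ is $P_iL^{-1}$.

Put $B_i=b_0+\dots+b_i$. The projections are nested, so $\sum_i b_iP_i=\sum_iB_i(P_i-P_{i+1})$. Its inverse is
$$\sum_{i=0}^mB_i^{-1}(P_i-P_{i+1})=B_m^{-1}\mathrm{Id}+\sum_{i=1}^m(B_{i-1}^{-1}-B_i^{-1})(\mathrm{Id}-P_i).$$
The inverse matrix in the lemma consequently has the quadratic form
$$B_m^{-1}\mathcal E(f)+\sum_{i=1}^m(B_{i-1}^{-1}-B_i^{-1})\,\mathcal E(f-P_if).$$
The function $f-P_if$ arises from $f$ by replacing its graph over $I_i$ with the chord. So the form is a nonnegative combination of squares $(f(v)-f(v'))^2$, where $v,v'\in V\cup\{0,1\}$ and $f(0)=f(1)=0$. Its off-diagonal coefficients are nonpositive. ∎

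**Lemma A.3.** *For every nonzero $p\in\mathcal P$, there are $\delta_0>0$ and a nonzero finite measure $\nu\ge0$ on $[\delta_0,\tau]$ with $p-\Gamma\nu\in\mathcal P$. In particular, $p>0$ on $(0,\tau]$.*

*Proof.* By Lemma A.1, some $f\in\mathcal H$ vanishes on an interval $[0,\delta_0]$ and has $\langle p,f\rangle\ne0$. Let $\Gamma\nu_m\to p$, and let $\nu_m'$ be the restriction of $\nu_m$ to $[\delta_0,\tau]$. The masses of $\nu_m'$ are bounded, because $\Gamma\nu_m(\tau)$ converges and $\Gamma_\tau$ is nonnegative and bounded away from zero on $[\delta_0,\tau]$.

Along a subsequence, $\nu_m'\to\nu$ weakly, and then $\Gamma\nu_m'\to\Gamma\nu$ weakly in $\mathcal H$. The cone $\mathcal P$ is weakly closed, so $p-\Gamma\nu\in\mathcal P$. Finally, $\int f\,d\nu=\lim\int f\,d\nu_m=\langle p,f\rangle\ne0$. ∎

In the next two lemmas, fix $\Psi$, $q$ and a nonnegative $d\in\mathcal H$. Put
$$\Delta=\mathbb 1\{\Psi(\mathbb U+d)>q\}-\mathbb 1\{\Psi(\mathbb U-d)>q\}.$$

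**Lemma A.4.** *Suppose (S) holds. If $p\in\mathcal P$ and $Z\ge0$ is a bounded measurable function of the path $|\mathbb U|$, then $E[Z\sinh(\hat p)\Delta]\ge0$.*

*Proof.* By the symmetry $\mathbb U\mapsto-\mathbb U$, the expectation equals $2E[Z\sinh(\hat p)\mathbb 1\{\Psi(\mathbb U+d)>q\}]$. It suffices to prove
$$E[Z\sinh(\hat p)\,\chi(\Psi(\mathbb U+d))]\ge0\tag{5}$$
for bounded, continuous, nondecreasing $\chi$.

Assume first that $p=\Gamma\nu$ with finitely supported $\nu$, and that $Z$ depends on finitely many coordinates of $|\mathbb U|$. Take a grid $0=s_0<\dots<s_m=\tau$ that contains all these points. Replace $\Psi(\mathbb U+d)=\Psi(|\mathbb U+d|)$ by $\Psi$ of the linear interpolant of $|\mathbb U+d|$ on the grid.

Now condition on $|\mathbb U(s_i)|=r_i$. By (S), the law (2) of the signs is log-supermodular. Increasing functions of the signs are therefore nonnegatively correlated (Fortuin et al., 1971).

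Since $d\ge0$, each $|\sigma_ir_i+d(s_i)|$ increases with $\sigma_i$. So the factor involving $\chi$ is increasing. The factor $\sinh(\sum_i\nu(\{s_i\})r_i\sigma_i)$ is increasing too, and it has conditional mean zero. This proves the discretised inequality, and (5) follows as the mesh tends to zero.

Martingale convergence extends (5) to general $Z$. A general $p\in\mathcal P$ is a limit of functions $p_m$ of the above form, and then $\sinh\hat p_m\to\sinh\hat p$ in $L^1$. ∎

**Lemma A.5.** *Suppose (S) holds and $p\in\mathcal P$. Then $\beta_{\Psi,q}(p+d)\ge\beta_{\Psi,q}(p-d)$, with strict inequality if $p\ne0$ and $d\ne0$.*

*Proof.* The variable $\Delta$ is odd in $\mathbb U$. By the Cameron–Martin formula,
$$\beta_{\Psi,q}(p+d)-\beta_{\Psi,q}(p-d)=e^{-\|p\|^2/2}E[e^{\hat p}\Delta]=e^{-\|p\|^2/2}E[\sinh(\hat p)\Delta].$$
This is nonnegative by Lemma A.4.

Now let $p,d\ne0$, and write $p=\Gamma\nu+p'$ with $\nu$ and $\delta_0$ from Lemma A.3. The number $c=\max\{1,q/\Psi(d)\}$ satisfies $\Psi(cd-d)<q<\Psi(cd+d)$. Put $u=cd+\varepsilon\Gamma_\tau$ with a small $\varepsilon>0$. Then $u\in\mathcal H$, $u(0)=0$ and $u>0$ on $(0,\tau]$. For some $\varrho>0$,
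$$\Psi(f-d)<q<\Psi(f+d)\quad\text{whenever }\|f-u\|_\infty<\varrho .$$

Choose $\delta\in(0,\delta_0]$ with $u<\varrho/3$ on $[0,\delta]$. Then choose $\eta>0$ smaller than both $\varrho/3$ and $\min_{[\delta,\tau]}u$. The event
$$B=\big\{\big\||\mathbb U|-u\big\|_\infty<\eta\big\}$$
depends only on $|\mathbb U|$ and has positive probability.

On $B$, the process has a constant sign $\sigma$ on $[\delta,\tau]$, so $|\sigma\mathbb U-u|<\eta$ there. On $[0,\delta]$ we have $|\sigma\mathbb U-u|<2u+\eta<\varrho$. Hence $\Delta=\sigma$ on $B$. Moreover, $\hat p=\sigma A+\hat p'$ on $B$, where $A=\int|\mathbb U|\,d\nu$ is positive and bounded on $B$.

The addition formula for $\sinh$ gives
$$E[\sinh(\hat p)\Delta]=E[\mathbb 1_{B^c}\sinh(\hat p)\Delta]+E[\mathbb 1_B\cosh(A)\sinh(\hat p')\Delta]+E[\mathbb 1_B\sinh(A)\cosh(\hat p')].$$
The first two terms are nonnegative by Lemma A.4, and the third is positive. ∎

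*Proof of Theorem 1.* The convergence of the true CIFs follows by expanding $F_1(t)=\int_0^t\exp(-\int_0^u(\alpha_1+\alpha_2))\,\alpha_1(u)\,du$ to first order in the hazards.

Let $\psi_t$ have the components $(-1)^{j+1}a_{k,t}^{(j)}/(\kappa_jy^{(j)})$. In the inner product belonging to $\|\gamma\|$, we have $\langle\psi_s,\psi_t\rangle=\Gamma(s,t)$ and $\langle\gamma,\psi_t\rangle=h_\gamma(t)$. This gives the description of $\mathcal H$.

Let $M_k^{(j)}$ be the counting process martingales under $H_0$, and put $W_n(\gamma)=n^{-1/2}\sum_{j,k}\int_0^\tau\gamma_k^{(j)}dM_k^{(j)}$. The relative perturbations of the hazards are at most $n^{-1/4}$, and the truncated scores converge to $\gamma$ in norm. A Taylor expansion shows that the log-likelihood ratio of the data on $[0,\tau]$ is $W_n(\gamma)-\|\gamma\|^2/2+o_p(1)$.

The martingale representation of the Aalen–Johansen estimator (Lin, 1997; Dobler et al., 2017) gives $D_n(t)=W_n(\psi_t)+o_p(1)$. By Le Cam's third lemma, $D_n$ converges weakly to $\mathbb U+h_\gamma$ under $P_{n,\gamma}$. By contiguity, $\hat q_n\to q$ in probability under $P_{n,\gamma}$ as well. Since $\Psi(\mathbb U+h_\gamma)$ has no atom at $q$, the power converges. ∎

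*Proof of Theorem 2.* On $\{\omega>0\}$, put $R=\sum_j\omega_jS_2^{(j)}/\omega$. Condition (C) says that $R$ is nonincreasing. With $I_u=(F(u),R(u))$, formula (4) becomes
$$\Gamma(s,t)=c_0\,g_{(0,1)}(x,x')+\int_{\{\omega>0\}}g_{I_u}(x,x')\,(R(u)-F(u))\,\omega(u)\,du .$$
The intervals $I_u$ shrink as $u$ grows, so $g_{I_u}(x,x')$ is monotone in $u$. On a finite set of points, $\Gamma$ is thus a limit of matrices as in Lemma A.2. The limit is nonsingular, and (S) follows.

Case (b) is immediate. In case (a), put $w_j=1/(c_0\kappa_j)$, so that $w_1+w_2=1$. Then $R=F+\bar K$, where $1/\bar K=\sum_jw_j/K^{(j)}$. Since $-(K^{(j)})'\ge F'$, Jensen's inequality gives
$$-\bar K'=\bar K^2\sum_jw_j\frac{-(K^{(j)})'}{(K^{(j)})^2}\ \ge\ F'\,\bar K^2\sum_j\frac{w_j}{(K^{(j)})^2}\ \ge\ F'.$$
Hence $R$ is nonincreasing. ∎

*Proof of Theorem 3.* Put $d=p-h$. The projection onto a closed convex cone is characterised by
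$$p\in\mathcal P,\qquad\langle d,p\rangle=0,\qquad\langle d,k\rangle\ge0\ \text{ for all }k\in\mathcal P .$$
The last condition says that $d\ge0$ pointwise. Also $p\ge0$, because $\Gamma\ge0$. As $h=p-d$ and $h^\sharp=p+d$, we get $\|h^\sharp\|=\|h\|$ and $h^\sharp\ge|h|$. Lemma A.5 gives (3).

If $h\notin\mathcal P$, then $d\ne0$. If $h$ is positive somewhere, then $p\ge h$ is nonzero. Part (b) now follows from Lemmas A.3 and A.5. A crossing $h$ satisfies both conditions.

For the converse, suppose $J_{il}>0$ for some points $s_1,\dots,s_m$ and some $i\ne l$. By Lemma A.1, there is a nonnegative $d\in\mathcal H$ with $d(s_l)=1$ that vanishes at the other points. Let $p=\Gamma_{s_i}$ and $h=p-d$. Since $\langle p,d\rangle=d(s_i)=0$, we have $h^\sharp=p+d$.

Let $m_\pm$ be the vectors of values of $p\pm d$ at the chosen points. Then $Jm_\pm=e_i\pm Je_l$ and $m_+^\top Jm_+=m_-^\top Jm_-$. Consider the box $\{|x_i|\le1,\ |x_k|\le\eta\text{ for }k\ne i\}$. As $\eta\to0$, the ratio of its probabilities under $N(m_+,J^{-1})$ and $N(m_-,J^{-1})$ tends to
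$$\frac{\int_{-1}^1e^{-J_{ii}x^2/2}\cosh((1+J_{il})x)\,dx}{\int_{-1}^1e^{-J_{ii}x^2/2}\cosh((1-J_{il})x)\,dx}>1 .$$
So (3) fails for $q=1$ and
$$\Psi(f)=\max\Big\{|f(s_i)|,\ \max_{k\ne i}|f(s_k)|/\eta\Big\}+\varepsilon\|f\|_\infty,$$
if first $\eta$ and then $\varepsilon$ is chosen small enough. ∎

*Proof of Corollary 4.* (a) A maximiser $h$ exists by compactness and continuity. For nonzero $k\in\mathcal P$ and $0\le c<c'$, apply Lemma A.5 with $p=(c'+c)k/2$ and $d=(c'-c)k/2$. This gives $\beta_{\Psi,q}(c'k)>\beta_{\Psi,q}(ck)$, and in particular $h\ne0$.

As $\beta_{\Psi,q}$ is even, we may assume that $h$ is positive somewhere. Theorem 3(b) then forces $h\in\mathcal P$. The strict monotonicity just shown forces $\|h\|=r$, and Lemma A.3 shows that $h$ is strictly ordered.

(b) Put $h_0=h$ and $h_{m+1}=h_m^\sharp$. This sequence increases pointwise and has constant norm. It therefore converges, uniformly and weakly in $\mathcal H$, to some $k$ with $\|k\|\le\|h\|$. Since $(h_m+h_{m+1})/2\in\mathcal P$, we have $k\in\mathcal P$. By (3) and continuity, $k$ dominates $h$.

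Conversely, let $k$ dominate $p\in\mathcal P$. Taking $\Psi(f)=|f(t)|+\varepsilon\|f\|_\infty$ and letting $\varepsilon\to0$ shows that $|k|\ge p$. Hence $k^\sharp-p\ge0$, so $\langle k^\sharp-p,p\rangle\ge0$ and
$$\|p\|^2\ge\|k^\sharp\|^2\ge\|p\|^2+\|k^\sharp-p\|^2 .$$
Thus $k^\sharp=p$ and $|k|=p$. Lemma A.3 and continuity give $k=\pm p$. ∎

*Proof of Theorem 5.* By Lemma A.1, $|h|\in\mathcal H$. Work on a grid in $(0,\tau]$ and condition on $|\mathbb U(s_i)|=r_i$. A ferromagnetic Ising vector without external field can be generated by drawing a random partition of the indices and giving the blocks $C$ independent fair signs $\sigma_C$ (Edwards and Sokal, 1988). Condition on this partition too. Write $h(s_i)=\theta_ib_i$ with $b_i\ge0$ and $\theta_i=\pm1$.

(a) We have
$$|\sigma_ir_i+\theta_ib_i|=\max(r_i,b_i)+\sigma_i\theta_i\min(r_i,b_i).\tag{6}$$
A Riemann sum for $\int|\mathbb U+h|$ with weights $w_i>0$ therefore equals
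$$\sum_iw_i\max(r_i,b_i)+\sum_C\sigma_C\sum_{i\in C}w_i\theta_i\min(r_i,b_i).$$
Replacing every $\theta_i$ by $1$ leaves the first sum unchanged and does not decrease the absolute coefficient of any $\sigma_C$. The expectation of a convex function is even and convex in each coefficient, so it does not decrease. The Riemann sums converge in $L^1$, which proves the convex ordering.

Put $X_t=\operatorname{sign}(\mathbb U(t))\min(|\mathbb U(t)|,|h(t)|)$. By (6) and the symmetry of $\mathbb U$, the variance for $|h|$ exceeds that for $h$ by
$$2\iint_{\{h(s)h(t)<0\}}E[X_sX_t]\,ds\,dt .$$
The integrand is positive, by (2) for two points and $\Gamma(s,t)>0$. For crossing $h$, the two laws thus differ but have equal means. The difference of their survival functions must then take both signs.

(b) For a block $C$, let $A_\pm(\sigma)$ be the indicator that $|\sigma r_i+b_i|\le q$ for all $i\in C$ with $\theta_i=\pm1$. Both indicators are nonincreasing in $\sigma\in\{-1,1\}$. The block contributes the factor $\frac12\sum_\sigma A_+(\sigma)A_-(-\sigma)$ to the acceptance probability under $h$, and the factor $\frac12\sum_\sigma A_+(\sigma)A_-(\sigma)$ under $|h|$. The first is at most the second, by the rearrangement inequality. Multiply over the blocks, take expectations, and refine the grid. ∎
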